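# Minimax estimation of the delay measure for discretely sampled stochastic functional differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the unknown delay measure of a $d$-dimensional stochastic functional differential equation from one path, sampled with step $1/n$ on a fixed time interval. The drift is unknown, and the noise level $\varepsilon$ may be fixed or small, subject to $n\varepsilon^2\to\infty$. When the deterministic limit has a corner at time zero, the minimax rate for a delay density of smoothness $s$ is $\min\{(n\varepsilon^2)^{-s/(2s+3)},\,n^{-s/(2s+5)}\}$. Over all probability measures, the minimax rate in Wasserstein distance is $\min\{(n\varepsilon^2)^{-1/3},\,n^{-1/5}\}$. At equilibrium, or for fixed noise, only the first terms remain. A minimum contrast estimator attains these rates with no logarithmic loss.

## 1 Introduction

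Fix $0\le\delta_0<\delta$, and let $W$ be an $r$-dimensional Wiener process on a stochastic basis $(\Omega,\mathcal F,\{\mathcal F_t\}_{t\in[-\delta,1]},P)$, with $W_{-\delta}=0$. For $\varepsilon\in(0,1]$, let $X$ solve the $d$-dimensional equation

$$
\begin{cases}
dX_t=b(X_t,H_t)\,dt+\varepsilon\sigma(X_t,H_t)\,dW_t, & t\in[0,1],\\
dX_t=b_-(X_t)\,dt+\varepsilon\sigma_-(X_t)\,dW_t, & t\in[-\delta,0],\qquad X_{-\delta}=x_-,
\end{cases}\tag{1.1}
$$

where

$$H_t=(X*\mu)(t)=\int X_{t-u}\,\mu(du)$$

and the *delay measure* $\mu$ is a finite signed measure on $S=[\delta_0,\delta]$. The data are the values of $X$ at the points $t_i=i/n$ of $[-\delta,1]$.

Nemoto and Shimizu [11] estimate finite-dimensional parameters of $b$ and $\sigma$ in such equations when $\varepsilon\to0$ and $n\varepsilon^2\to\infty$. Their contrast function requires $\mu$ to be known. In applications, however, $\mu$ is often the least accessible part of the model. It describes maturation times in population dynamics, and the weight of past prices in path-dependent volatility models [6]. We ask whether the same data determine $\mu$, and how accurately.

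Earlier work on unknown delays concerns the drift. Küchler and Kutoyants [8] and Kutoyants [9] estimate a single delay time from a continuous record. Reiß [12, 13] estimates the delay density of a stationary affine equation observed continuously up to time $T\to\infty$, and finds the exponent $s/(2s+3)$. Boussard, Debouchage and Saulus [2] identify a nonlinear drift when the lags are known. Scheutzow [14] observed that the quadratic variation of a delay equation can reveal its past. We use the quadratic variation to find the measure instead.

On a fixed interval there is no ergodic averaging, so one has to invert the random operator $\nu\mapsto(X*\nu)|_{[0,1]}$ itself. Its discrete analogue is a rectangular random Toeplitz matrix, whose normalized smallest singular value tends to zero (Onatski and Kargin [15]). We invert the operator one frequency at a time, with random constants whose moments are bounded. This leads to exact rates. The matching lower bounds hold for the true law of the non-Markovian sample. To our knowledge, even consistent nonparametric estimation of $\mu$ was not previously available in this setting.

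Section 2 lists the notation and assumptions, and Section 3 states the theorems. Section 4 gives an example. Section 5 contains the proofs.

## 2 Notation and assumptions

### 2.1 Notation

**(N1)** $\langle t\rangle=1+|t|$. An interval $I$ has length $|I|$. The intervals $I^{+\gamma}$ and $I^{-\gamma}$ are obtained by lengthening and shortening $I$ by $\gamma$ at both ends.

**(N2)** $\Xi=\sigma\sigma^\top$, and $X^0$ is the solution of (1.1) with $\varepsilon=0$. The jump of $\dot X^0$ at time $0$ is
$$\kappa_\mu=b\big(X^0_0,(X^0*\mu)(0)\big)-b_-(X_0^0).$$

**(N3)** $X^n_t$ is the last observation at or before $t$, or the first observation if there is none. For simplicity $n$ is even.

**(N4)** For a compactly supported distribution $\nu$ and $k\in\mathbb Z$,
$$\hat\nu(\omega)=\int e^{-\mathrm i\omega u}\nu(du),\qquad a_k=a_k(\nu)=\|\hat\nu\|_{L^2[k,k+1]},\qquad \|\nu\|_{-q}^2=\sum_k\langle k\rangle^{-2q}a_k^2 .$$

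**(N5)** $Y=O_*(y)$ means $E|Y|^p\le C_p\,y^p$ for every $p\ge1$. Constants, including those in $O_*$ and $O_P$, are uniform in $n$, $\varepsilon$, $\mu\in\mathcal M$ and running indices.

### 2.2 Assumptions

**(A1)** $b$ and $b_-$ are $C^2$ with bounded first and second derivatives. $\sigma$ and $\sigma_-$ are bounded and Lipschitz.

**(A2)** $\Xi$ and $\sigma_-\sigma_-^\top$ are uniformly positive definite.

**(A3)** There is a $C^2$ function $\Psi$, defined on an open set containing all points $(x,\Xi(x,y))$, such that $\Psi(x,\Xi(x,y))=y$.

**(A4)** The parameter set $\mathcal M$ and the loss $\ell$ are of one of two types.

- **(M1)** $\mathcal M$ consists of the measures whose density lies in a closed ball, of positive radius, of the Sobolev space $W^{s,2}(S)$, $s>0$. The loss is the $L^2(S)$ distance between densities.
- **(M2)** $\mathcal M$ consists of all probability measures on $S$. The loss is the Wasserstein distance of order one, and we put $s=0$.

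**(A5)** One of the following holds.

- **(T)** *Transient case.* $S\subset(0,1)$ and $\inf_{\mu\in\mathcal M}|\kappa_\mu|>0$. We put $\iota=1$.
- **(N)** *Noise-driven case.* $|S|<d$, and either $\varepsilon$ is bounded away from zero, or $x_-=b_-(0)=b(0,0)=0$. We put $\iota=0$.

**Remark 1.** Assumption (A3) says that the delayed term can be read from the diffusion matrix. For $d=1$ it holds if $\Xi\in C^2$ and $\partial_y\Xi$ does not vanish. The density in (M1) need not vanish at the ends of $S$.

## 3 Main theorems

We regard $\sigma$ and $\varepsilon$ as known. The estimator does not use $b$, $b_-$ or $\sigma_-$. Let

$$Y_i=\frac{n}{2\varepsilon^2}\big(X_{t_{2i+2}}-2X_{t_{2i+1}}+X_{t_{2i}}\big)^{\otimes2},\qquad 0\le i<n/2 .$$

Split these indices into blocks $B$ of consecutive integers, with sizes between $\sqrt n$ and $3\sqrt n$. On the time interval $\bigcup_{i\in B}[t_{2i},t_{2i+2})$ put

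$$\check H_t=\Psi\Big(\frac1{\#B}\sum_{i\in B}X_{t_{2i}},\ \frac1{\#B}\sum_{i\in B}Y_i\Big),$$

with the value $0$ if the argument is outside the domain of $\Psi$. The contrast function is

$$U_{n,\varepsilon}(\nu)=\sum_{0<|j|\le K}\Big|\int_0^1\big\{\check H_t-(X^n*\nu)(t)\big\}e^{-2\pi\mathrm ijt}\,dt\Big|^4,\qquad K=\Big\lceil(n\varepsilon^2)^{\frac1{2s+3}}+\iota\,n^{\frac1{2s+5}}\Big\rceil .$$

**Definition 1.** The estimator $\check\mu_{n,\varepsilon}$ is a measurable minimizer of $U_{n,\varepsilon}$ over $\mathcal M$.

A minimizer exists because $\mathcal M$ is weakly compact and $U_{n,\varepsilon}$ is weakly continuous. Let $r_{n,\varepsilon}=K^{-s}$ under (M1) and $r_{n,\varepsilon}=K^{-1}$ under (M2). Its order is as follows.

| | (M1) | (M2) |
|---|---|---|
| (T) | $\min\{(n\varepsilon^2)^{-s/(2s+3)},\,n^{-s/(2s+5)}\}$ | $\min\{(n\varepsilon^2)^{-1/3},\,n^{-1/5}\}$ |
| (N) | $(n\varepsilon^2)^{-s/(2s+3)}$ | $(n\varepsilon^2)^{-1/3}$ |

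**Theorem 1.** *Assume (A1)–(A5), and let $\varepsilon=\varepsilon_n\in(0,1]$ satisfy $n\varepsilon^2\to\infty$. Then*
$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{\mu\in\mathcal M}P_\mu\big(\ell(\check\mu_{n,\varepsilon},\mu)>C\,r_{n,\varepsilon}\big)=0 .$$

This rate cannot be improved, even when all the coefficients are known.

**Theorem 2.** *Under the same assumptions, with the infimum over all estimators based on the sample,*
$$\lim_{c\to0}\liminf_{n\to\infty}\ \inf_{\bar\mu}\sup_{\mu\in\mathcal M}P_\mu\big(\ell(\bar\mu,\mu)\ge c\,r_{n,\varepsilon}\big)=1 .$$

The last theorem shows that the number $d$ in condition (N) cannot be increased.

**Theorem 3.** *Assume (A1), (A2), (A4) and $|S|>d$, and fix $\varepsilon$. There is $c>0$ such that every estimator $\bar\mu$ based on the whole path $(X_t)_{t\in[-\delta,1]}$ satisfies*
$$\sup_{\mu\in\mathcal M}P_\mu\big(\ell(\bar\mu,\mu)\ge c\big)\ge\tfrac12 .$$

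**Remark 2.** At frequency $k$, the Brownian fluctuations of the path have amplitude $\varepsilon/k$, and the corner of $X^0$ has amplitude $1/k^2$. This explains the change of regime in case (T) at $\varepsilon=n^{-1/(2s+5)}$. Below this level the rate does not depend on $\varepsilon$. Above it, more noise gives a better rate.

**Remark 3.** We do not treat unknown $\sigma$, adaptation to $s$, the critical length $|S|=d$, or small-noise limits outside (A5).

## 4 An example

Take $d=r=2$, $0<\delta_0<\delta=1/10$, and the drifts from the numerical study in [11]:
$$b(x,y)=(y_2,\,2y_1)^\top,\qquad b_-(x)=(5x_2,\,6x_1)^\top,\qquad x_-=(1,2)^\top .$$
The diffusion coefficient used there is even in $y$, so it violates (A3). We take instead $\sigma(x,y)=\mathrm{diag}(2+\tanh y_2,\,2+\tanh y_1)$ and $\sigma_-=\mathrm{Id}$. Then (A1)–(A3) hold.

Both coordinates of $X^0$ increase on $[-\delta,0]$. Hence the first coordinate of $\kappa_\mu$ is at most $-8$ for every probability measure $\mu$, and (T) holds under (M2). Let $\varepsilon=n^{-\beta}$ with $0\le\beta<1/2$. The minimax Wasserstein rate is $n^{-(1-2\beta)/3}$ for $\beta\le1/5$ and $n^{-1/5}$ for $\beta\ge1/5$. If the system starts from $x_-=0$, the rate is $n^{-(1-2\beta)/3}$ throughout.

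## 5 Proofs

We assume (A1) and (A2) throughout. Put $\vartheta_k=\varepsilon+\iota/\langle k\rangle$. By the definition of $K$,

$$n\vartheta_K^2\asymp K^{2s+3}.\tag{5.1}$$

In Lemmas 1–4 the constants depend on $\mu$ only through a bound on its total variation and, in case (T), a lower bound on $|\kappa_\mu|$.

**Lemma 1.** *Let $Z=(X-X^0)/\varepsilon$, and write $dZ_t=\beta_t\,dt+\sigma_t\,dW_t$ on $[-\delta,1]$.*

*(i) The variables $\sup|Z|$, $\sup|\beta|$ and the $\alpha$-Hölder norm of $Z$, for $\alpha<1/2$, are $O_*(1)$. Also $Z_t-Z_u=O_*(|t-u|^{1/2})$. The same increment bound holds for $\beta$ and $\sigma$ when $t,u$ lie on the same side of $0$.*

*(ii) The function $\dot X^0-\kappa_\mu1_{[0,1]}$ is Lipschitz and its derivative has bounded variation, uniformly in $\mu$. The quantities $\sup|X^0|$, $\sup|\dot X^0|$ and the variation of $\dot X^0$ are at most $C\vartheta_0$.*

*(iii) Let $0<h\le1$ and $u_i=-\delta+ih$. There are matrices $\bar\sigma_i$, taking values in the range of $\sigma$ or $\sigma_-$ and depending only on $W_{u_0},\dots,W_{u_i}$, such that $\sigma_{u_i}-\bar\sigma_i=O_*(h^{1/2})$.*

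**Proof.** (i) On $[0,1]$,
$$\beta=\int_0^1\nabla b\big(X^0+\theta\varepsilon Z,\,(X^0+\theta\varepsilon Z)*\mu\big)\,d\theta\cdot(Z,\,Z*\mu),$$
and similarly on $[-\delta,0]$. The claims follow from the Burkholder–Davis–Gundy (BDG) and Gronwall inequalities and Kolmogorov's criterion.

(ii) The function $\dot X^0$ is Lipschitz on each side of $0$. On $[0,1]$ we have $\ddot X^0=\partial_xb\,\dot X^0+\partial_yb\,(\dot X^0*\mu)$, which has bounded variation. The interval $[-\delta,0]$ is similar. For the last claim, either $\vartheta_0$ is bounded below or $X^0=0$.

(iii) Use the diffusion coefficients of the Euler scheme $\bar X$ on this grid, with the delayed term computed from the step function of the grid values. The cell containing $0$ contributes an error $O_*(h^{1/2})$. By BDG and Minkowski's inequality, for $p\ge2$ the function $e(t)=\sup_{u\le t}\|X_u-\bar X_u\|_{L^p(P)}^2$ satisfies $e(t)\le Ch+C\int_{-\delta}^te(u)\,du$. Hence $e(1)\le Ch$. ∎

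Let $(d_1,d_2)$ be $(d,1)$ or $(1,d)$. Let $\mathcal P$ and $\mathcal Q$ be intervals of $p$ and $q$ integers. For $x=(x_l)_{l\in\mathcal Q-\mathcal P}$ with $x_l\in\mathbb C^{d_1\times d_2}$, put
$$T(x)=(x_{l-j})_{l\in\mathcal Q,\,j\in\mathcal P},\qquad s_{\min}(x)=\min_{|v|=1}|T(x)v| .$$
The volume computation in the next proof is due to Chern and Vaaler [3].

**Lemma 2.** *Let $m\ge2$, $c_0m\le p,q\le m/c_0$ and $d_1q-d_2(p+1)\ge c_0m$. For $e^{-m}\le\eta\le1/16$, the set*
$$\mathcal B=\{x:\ \max_l|x_l|\le1,\ s_{\min}(x)\le\eta\}$$
*has Lebesgue measure at most $m^{Cm}e^{-c\log^2\eta}$, where $c,C>0$ depend only on $c_0$ and $d$.*

**Proof.** Give $x$ independent standard complex Gaussian entries. For $v\in(\mathbb C^{d_2})^{\mathcal P}$ put
$$V(\theta)=\sum_jv_je^{-\mathrm ij\theta},\qquad L(v)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\big(1+|V|^2/\eta^2\big)\,d\theta .$$
The $d_1$ components of $T(x)v$ are independent Gaussian vectors whose covariance is the Toeplitz matrix with symbol $|V|^2$. By Szegő's inequality [5], the $q\times q$ Toeplitz determinant of a positive symbol is at least the $q$th power of the geometric mean of the symbol. Thus
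$$E\exp\big(-|T(x)v|^2/\eta^2\big)\le e^{-d_1qL(v)} .$$
If $x\in\mathcal B$, then $|T(x)v|\le2\eta$ on a ball of radius $\eta/(p+q)$ around some unit vector. Integration in $v$ gives

$$P(\mathcal B)\le m^{Cm}\eta^{-2d_2p}\int_{|v|\ge1/2}e^{-d_1qL(v)}\,dv .\tag{5.2}$$

We bound $L$ from below in two ways. The first uses the Remez inequality [1, Theorem 5.1.2]: a real trigonometric polynomial of degree at most $p$ that is bounded by $1$ outside a set of measure $\lambda\le\pi/2$ is bounded by $e^{4p\lambda}$. Apply it to $|V|^2/\eta$. If $|v|\ge1/2$, the set $\{|V|^2>\eta\}$ has measure at least $c|\log\eta|/m$. Therefore
$$L(v)\ge c\,m^{-1}\log^2\eta .$$

The second uses the Mahler measure $M(v^i)=\exp\big(\frac1{2\pi}\int\log|V^i|\big)$ of each scalar component $v^i\in\mathbb C^p$. Clearly $e^{-L(v)}\le\min\{1,\eta/M(v^i)\}^2$. Parametrize a polynomial by its leading coefficient and its roots. The Jacobian of the map from roots to monic coefficients is the squared modulus of the Vandermonde determinant. Expanding it and using Jensen's formula, we obtain
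$$\mathrm{vol}\{M\le1\}=\frac\pi p\prod_{j=1}^{p-1}\int_{\mathbb C}\frac{|z|^{2j-2}\,dz}{\max(1,|z|)^{2p}}=\frac\pi p\prod_{j=1}^{p-1}\Big(\frac\pi j+\frac\pi{p-j}\Big)\le(2\pi)^p .$$
By homogeneity,
$$\int_{\mathbb C^p}\min\{1,\eta/M\}^{2p+2}\le(p+1)(2\pi)^p\eta^{2p}.$$

In (5.2), use the second bound on $d_2(p+1)$ of the $d_1q$ factors $e^{-L(v)}$, and the first bound on the others. This gives $P(\mathcal B)\le m^{Cm}e^{-c\log^2\eta}$. The Gaussian density is at least $e^{-Cm}$ on $\mathcal B$, which proves the lemma. ∎

From now on $X$ is viewed as a $d_1\times d_2$ matrix, and $\nu$ as a $\mathbb C^{d_2}$-valued distribution with $\|\nu\|_{-2}<\infty$. Lemmas 3 and 4 hold in two settings.

- **(a)** (A5) holds, $I=S$, $J=[0,1]$ and $(d_1,d_2)=(d,1)$.
- **(b)** $\varepsilon$ is fixed, $\iota=0$, $(d_1,d_2)=(1,d)$, and $I,J$ are compact intervals with $J-I\subset[-\delta,1]$ and $d|I|<|J|$.

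Setting (b) is needed only for Theorem 3.

Choose $\gamma\in(0,1)$ with $d_2(|I|+4\gamma)<d_1(|J|-6\gamma)$. In case (T), require also $I^{+2\gamma}\subset J^{-3\gamma}$. Fix a Gevrey-class probability density $\phi$ supported in $[-\gamma,\gamma]$ with $|\hat\phi(\omega)|\le Ce^{-|\omega|^{3/4}}$. Then $|\hat\phi|\ge1/2$ on $[0,1]$. Put $\phi_k(t)=e^{\mathrm ikt}\phi(t)$ and

$$D_k=\sup_{t\in J^{-\gamma}}|(X*\nu*\phi_k')(t)|,\qquad D_k^\circ=\sup_{t\in J^{-3\gamma}}|(X*\nu*\phi_k')(t)| .$$

We use $D_k$ for $\nu$ supported in $I$, and $D^\circ_k$ for $\nu$ supported in $I^{+\gamma}$. Both make sense for any continuous path, and neither changes when a constant is added to the path.

**Lemma 3.** *Let $2\le\Lambda\le|k|^{1/4}$. For every $A>0$, with probability at least $1-C_A\Lambda^{-A}$, all $\nu$ supported in $I^{+\gamma}$ satisfy*

$$a_k\le\Lambda^2\vartheta_k^{-1}D_k^\circ+\Lambda^{-1}\sum_je^{-|j|^{1/2}}a_{k+j}.\tag{5.3}$$

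**Proof.** We may assume that $\Lambda$ is large, and we freely discard events of probability $O(\Lambda^{-A})$ for all $A$. Let
$$m=\lceil(\log\Lambda)^{3/2}\rceil,\qquad\mathcal P=\{j:j/m\in I^{+2\gamma}\},\qquad\mathcal Q=\{l:l/m\in J^{-3\gamma}\}.$$
These sets satisfy the conditions of Lemma 2. For $l\in\mathcal Q-\mathcal P$ we have $l/m\in[-\delta+\gamma,1-\gamma]$.

Fix a smooth even function $\chi$ with $1_{[-\pi,\pi]}\le\chi\le1_{[-4,4]}$, and define $\psi$ by $\hat\psi(\omega)=\chi(\omega/m)$. Then $|\psi^{(j)}(t)|\le C_jm^{1+j}\langle mt\rangle^{-10}$. Put
$$x_l=\int_{-\delta}^1\psi(l/m-u)\,e^{-\mathrm iku}\,dX_u=x_l^0+\varepsilon z_l,$$
where the two terms come from $X^0$ and $Z$.

*Step 1: approximation of $z$ by a vector with bounded density.* Apply Lemma 1(iii) with $h=2\pi/|k|$. Summing over the complete cells, set
$$\tilde z_l=\sum_i\psi(l/m-u_i)\,\bar\sigma_i\int_{u_i}^{u_{i+1}}e^{-\mathrm iku}\,dW_u .$$
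The function $e^{-\mathrm iku}$ has integral zero over each cell. Freezing $\psi\beta$ and $\psi\sigma$ on the cells therefore gives $z_l-\tilde z_l=O_*(m^2h^{1/2})$. This bound includes the cell containing $0$ and the last incomplete cell. Hence $\|T(z-\tilde z)\|=O_*(m^3\Lambda^{-2})$, and we may assume $\|T(z-\tilde z)\|\le1/\Lambda$.

For the same reason, the Wiener integrals in $\tilde z$ are independent of the grid values $(W_{u_i})_i$. They are independent circular Gaussian vectors with covariance $h\,\mathrm{Id}$. Given the grid values, $\tilde z$ is therefore circular Gaussian, and by (A2) its covariance is at least $c\,G\otimes\mathrm{Id}$, where
$$G_{ll'}=h\sum_i\psi(l/m-u_i)\psi(l'/m-u_i).$$
The matrix $G$ differs by $o(1)$ in norm from the Gram matrix of the functions $\psi(l/m-\cdot)$ in $L^2(\mathbb R)$. By Plancherel's identity and $\chi\ge1_{[-\pi,\pi]}$, that Gram matrix is at least $m\,\mathrm{Id}$. Thus $\tilde z$ has a density bounded by $1$. Its conditional variances are at most $Cm^2$, so we may also assume $\max_l|\tilde z_l|\le m^2$.

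*Step 2: the bound $s_{\min}(x)\ge\vartheta_k/\Lambda$.* Suppose first that $\iota\le m^3\varepsilon|k|$. Integration by parts and Lemma 1(ii) give $|x_l^0|\le C\vartheta_0m/|k|\le C\varepsilon m^4$. The vector $y=m^{-5}(x^0/\varepsilon+\tilde z)$ has density at most $m^{Cm}$, and $\max_l|y_l|\le1$ outside the discarded events. Since $m\log m=o(\log^2\Lambda)$, Lemma 2 allows us to assume $s_{\min}(y)>1/\Lambda$. Then
$$s_{\min}(x)\ge\varepsilon(m^5-1)/\Lambda\ge\vartheta_k/\Lambda .$$

Otherwise we are in case (T), with $\varepsilon|k|<m^{-3}$. Two integrations by parts and Lemma 1(ii) give
$$\mathrm ik\,x_l^0=\kappa_\mu\psi(l/m)+O(m^{-2}).$$
We have $\mathcal P\subset\mathcal Q$. The matrix $(\psi((l-j)/m))_{l,j\in\mathcal P}$ is at least $m\,\mathrm{Id}$, again because $\chi\ge1_{[-\pi,\pi]}$. Hence $s_{\min}(x^0)\ge cm/|k|$, while $\varepsilon\|T(z)\|\le C\varepsilon m^3\le C/|k|$. It follows that $s_{\min}(x)\ge2/|k|\ge\vartheta_k$.

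*Step 3: sampling.* Let $\zeta(\omega)=\int_{-\delta}^1e^{-\mathrm i(k+\omega)u}dX_u$. The contribution of $X^0$ is at most $C\vartheta_0/\langle k+\omega\rangle\le C\vartheta_k\langle\omega\rangle$. The contribution of $\varepsilon Z$ and its derivative in $\omega$ are $O_*(\varepsilon)$. By Sobolev's inequality on unit intervals, $\sup_\omega|\zeta(\omega)|/\langle\omega\rangle=O_*(\vartheta_k)$. We may thus assume $|\zeta(\omega)|\le\Lambda\vartheta_k\langle\omega\rangle$ for all $\omega$. None of the discarded events depends on $\nu$.

Let $f(t)=e^{-\mathrm ikt}(\nu*\phi_k)(t)$, so that $\hat f(\omega)=\hat\nu(k+\omega)\hat\phi(\omega)$. The sequence $v_j=f(j/m)/m$ vanishes outside $\mathcal P$. By Poisson summation,
$$F(\omega):=\sum_jv_je^{-\mathrm ij\omega/m}=\sum_{j\in\mathbb Z}\hat f(\omega+2\pi mj).$$
For $t=l/m$ with $l\in\mathcal Q$,
$$e^{-\mathrm ikt}(X*\nu*\phi_k')(t)=\frac1{2\pi}\int\zeta\hat f\,e^{\mathrm i\omega t}d\omega,\qquad(T(x)v)_l=\frac1{2\pi}\int\zeta\hat\psi F\,e^{\mathrm i\omega t}d\omega .$$
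The difference $\hat\psi F-\hat f$ at $\omega$ involves $\hat f$ only at points $\omega'$ with $|\omega'|\ge2m$ and $\langle\omega\rangle\le2\langle\omega'\rangle$. The two expressions therefore differ by at most $C\Lambda\vartheta_kR$, where
$$R=\sum_{|j|\ge m}\langle j\rangle e^{-|j|^{3/4}}a_{k+j}.$$
Step 2 now gives $|v|\le C\sqrt m\,\Lambda(\vartheta_k^{-1}D_k^\circ+\Lambda R)$. The Poisson formula also gives
$$a_k\le2\|\hat f\|_{L^2[0,1]}\le C(\sqrt m\,|v|+R).$$
Finally $m^{3/4}\ge(\log\Lambda)^{9/8}$, so $R\le\Lambda^{-4}\sum_je^{-|j|^{1/2}}a_{k+j}$ for large $\Lambda$. These three bounds imply (5.3). ∎

Call a positive sequence $w$ a *weight* if $w_0=1$ and $w_j\le\langle j-k\rangle^2w_k$ for all $j,k$. In particular $\langle k\rangle^{-2}\le w_k\le\langle k\rangle^2$.

**Lemma 4.** *There are random variables $\rho_k\ge1$ with $\rho_k=O_*(1)$ and the following property. For every $\eta>0$ there is a constant $\Gamma$ such that, with probability at least $1-\eta$,*

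$$\sum_kw_k^2a_k^2\le\Gamma\Big\{\sum_{|k|\le K'}w_k^2\rho_k^2\vartheta_k^{-2}D_k^2+\sum_{|k|>K'}w_k^2a_k^2\Big\}\tag{5.4}$$

*for all weights $w$, all $K'\in[\Gamma,\infty]$, and all $\nu$ supported in $I$ for which the left side is finite.*

**Proof.** Let $\Lambda_0=4\sum_j\langle j\rangle^2e^{-|j|^{1/2}}$. By Young's inequality, every weight satisfies

$$\Big\|\Big(w_k\Lambda_0^{-1}\sum_je^{-|j|^{1/2}}a_{k+j}\Big)_k\Big\|_{\ell^2}\le\tfrac14\|wa\|_{\ell^2}.\tag{5.5}$$

Let $\rho_k$ be the square of the least integer $\Lambda\in[\Lambda_0,|k|^{1/4}]$ for which (5.3) holds for all $\nu$. Put $\rho_k=1$ if there is no such integer. Lemma 3 gives $\rho_k=O_*(1)$.

By Lemmas 1 and 3, there are $k_0$ and $B_0$ such that the following two statements hold with probability at least $1-\eta$:

- (5.3) holds with $\Lambda=\lfloor|k|^{1/4}\rfloor\ge\Lambda_0$ for all $|k|>k_0$;
- the path $(X-x_-)/\vartheta_0$ has $\frac14$-Hölder norm at most $B_0$.

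Since $\vartheta_0/\vartheta_k\le\langle k\rangle$, this path then belongs to the set $\mathcal K$ of all paths with Hölder norm at most $B_0$ that satisfy
$$a_k\le\langle k\rangle^2D_k^\circ+\Lambda_0^{-1}\sum_je^{-|j|^{1/2}}a_{k+j}\qquad(|k|>k_0,\ \operatorname{supp}\nu\subset I^{+\gamma}).$$
The set $\mathcal K$ is compact in the uniform norm and does not depend on $\mu$ or $\varepsilon$. We use it to control the frequencies $|k|\le k_0$.

Fix a path in $\mathcal K$, and let $\mathcal N$ be the space of $\nu$ supported in $I^{+\gamma}$ with $D_k^\circ=0$ for all $k$. By (5.5), $\|\nu\|_{-2}\le2\sum_{|k|\le k_0}a_k$ on $\mathcal N$. The map $\nu\mapsto\hat\nu|_{[-k_0,k_0+1]}$ is compact by the Arzelà–Ascoli theorem, so $\mathcal N$ has finite dimension. If $\nu$ is supported in $I$ and $D_k=0$ for all $k$, then all translates of $\nu$ by at most $\gamma$ lie in $\mathcal N$. Translates of a nonzero compactly supported distribution are linearly independent. Hence $\nu=0$.

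It follows that, for some $k_1\ge k_0$, all paths in $\mathcal K$ and all $\nu$ supported in $I$ satisfy

$$\sum_{|k|\le k_0}\langle k\rangle^2a_k\le k_1\sum_{|k|\le k_1}D_k+\tfrac14\|\nu\|_{-2}.\tag{5.6}$$

Otherwise, take counterexamples with $k_1\to\infty$ and $\|\nu\|_{-2}=1$. Along a subsequence the paths converge uniformly and the distributions converge weakly. Each $a_k$ and each $D_k$ then converges. The limit distribution is nonzero and has $D_k=0$ for all $k$, which is impossible.

Now split $\|wa\|_{\ell^2}$ into the ranges $|k|\le k_0$, $k_0<|k|\le K'$ and $|k|>K'$. On the first range, use (5.6) for the path $(X-x_-)/\vartheta_0$, together with $\vartheta_0^{-1}\le\vartheta_k^{-1}$ and $\|\nu\|_{-2}\le\|wa\|_{\ell^2}$. On the second, use (5.3) with $\Lambda^2=\rho_k$, and then (5.5). Absorbing the two terms $\frac14\|wa\|_{\ell^2}$ gives (5.4). ∎

The next lemma treats the estimator of $H$. Expanding functions of local volatility estimates in this way is a standard technique; see Jacod and Rosenbaum [7].

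**Lemma 5.** *Assume (A3) and $n\varepsilon^2\ge1$. For every $\eta>0$ and all large $n$, there is an event $\Omega'$ of probability at least $1-\eta$ such that, uniformly over deterministic functions $f$ with $|f|\le1$,*
$$1_{\Omega'}\int_0^1f(t)(\check H_t-H_t)\,dt=O_*(n^{-1/2}).$$

**Proof.** Write $\Xi_t=\Xi(X_t,H_t)$. The second differences of $X^0$ on $[0,1]$ are $O(n^{-2})$. Lemma 1 therefore gives
$$Y_i=\Xi_{t_{2i}}+\xi_i+O_*(n^{-1/2}),\qquad\xi_i=\sigma_{t_{2i}}(G_iG_i^\top-\mathrm{Id})\sigma_{t_{2i}}^\top,$$
where $G_i=\sqrt{n/2}\,(W_{t_{2i+2}}-2W_{t_{2i+1}}+W_{t_{2i}})$. The $\xi_i$ are martingale differences and are $O_*(1)$.

Let $t_B$ be the starting time of block $B$. The argument of $\Psi$ in $\check H$, and the points $(X_t,\Xi_t)$ on that block, are within $O_*(n^{-1/4})$ of $(X_{t_B},\Xi_{t_B})$. Since $\sup|X|=O_*(1)$, a union bound over the blocks gives an event $\Omega'$ on which all these points lie in a fixed compact subset of the domain of $\Psi$. On $\Omega'$ we may thus replace $\Psi$ by a compactly supported $C^2$ function.

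Let $\bar H$ be the blockwise time average of $H_t=\Psi(X_t,\Xi_t)$. Discrete and continuous block averages of $(X,\Xi)$ differ by $O_*(n^{-1/2})$. Taylor's formula at $(X_{t_B},\Xi_{t_B})$ gives, on block $B$,
$$\check H-\bar H=\partial_\Xi\Psi(X_{t_B},\Xi_{t_B})\,\frac1{\#B}\sum_{i\in B}\xi_i+O_*(n^{-1/2}).$$
By Burkholder's inequality, the integral of the right side against $f$ is $O_*(n^{-1/2})$.

Finally, let $\bar f$ be the blockwise average of $f$, and let $F(t)=\int_0^t(\bar f-f)$. Then $|F|\le Cn^{-1/2}$, and
$$\int_0^1f(\bar H-H)\,dt=\int_0^1(\bar f-f)H\,dt=-\int\mu(du)\int_{-u}^{1-u}F(t+u)\,dX_t=O_*(n^{-1/2}).\qquad∎$$

The last lemma replaces the unavailable transition density. It iterates, over dyadic times, the coefficient-freezing idea of Fournier and Printems [4]. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

**Lemma 6.** *Let $0<\alpha<1/2$ and $M_t=\int_0^t\beta_u\,du+\int_0^t\sigma_u\,dW_u$. Suppose that the coefficients are progressively measurable, $\sigma_0$ is deterministic, and*
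$$|\beta_t|\le\lambda,\qquad|\sigma_t-\sigma_u|\le\lambda|t-u|^\alpha .$$
*Suppose that the eigenvalues of $\sigma_t\sigma_t^\top$ and of a symmetric matrix $A$ lie in a fixed compact subset of $(0,\infty)$. If $\lambda$ is small enough, then for all $v\in\mathbb R^d$,*
$$\mathrm{KL}\big(\mathrm{Law}(M_1)\,\big\|\,N(v,A)\big)\le C\big(\lambda^2+|v|^2+|A-\sigma_0\sigma_0^\top|^2\big).$$

**Proof.** Let $u_j=1-2^{-j}$, $\lambda_j=\lambda2^{-j\alpha}$ and $M^j=M_{u_j}+\sigma_{u_j}(W_1-W_{u_j})$. Given $\mathcal F_{u_{j+1}}$, both $M^{j+1}$ and $M^j$ are Gaussian. After multiplication by $2^{(j+1)/2}$, their covariances differ by at most $C\lambda_j$, and their means differ by
$$\Delta_j=2^{(j+1)/2}\int_{u_j}^{u_{j+1}}\big\{\beta_u\,du+(\sigma_u-\sigma_{u_j})\,dW_u\big\}.$$
The drift part of $\Delta_j$ is at most $\lambda_j$, and its martingale part has quadratic variation at most $\lambda_j^2$. Thus $\Delta_j/\lambda_j$ has uniformly Gaussian tails.

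Let $L_j$ be the density of the first conditional law with respect to the second. For $q\ge2$ with $q\lambda_j$ small, a Gaussian integral gives
$$E\,L_j(M^j)^q\le E\exp\{Cq^2(\lambda_j^2+|\Delta_j|^2)\}\le\exp(C'q^2\lambda_j^2).$$
Let $p$ be conjugate to $q$. By Hölder's inequality, for bounded $F\ge0$,
$$EF(M^{j+1})\le e^{C'q\lambda_j^2}\,\|F(M^j)\|_{L^p(P)} .$$

Take $q_j=q_02^{j\alpha}$, with $q_0$ so large that $\prod_jp_j\le2$. Then $q_j\lambda_j=q_0\lambda$ and $\sum_jq_j\lambda_j^2\le C\lambda^2$. Iterate the inequality, applying it to powers of $F$, and let $j\to\infty$. For bounded continuous $F\ge0$ we obtain
$$EF(M_1)\le e^{C\lambda^2}\|F\|_{L^2(N_0)},\qquad N_0=N(0,\sigma_0\sigma_0^\top).$$
Hence the $\chi^2$ divergence of $\mathrm{Law}(M_1)$ from $N_0$ is at most $C\lambda^2$.

The quadratic polynomial $f=\log\{dN_0/dN(v,A)\}$ has mean and variance at most $C(|v|^2+|A-\sigma_0\sigma_0^\top|^2)$ under $N_0$. The divergence in the lemma equals $\mathrm{KL}(\mathrm{Law}(M_1)\|N_0)+Ef(M_1)$. This is at most $\chi^2+E_{N_0}f+(\chi^2\,\mathrm{Var}_{N_0}f)^{1/2}$, which proves the claim. ∎

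**Proof of Theorem 1.** Write $c_j(h)=\int_0^1h(t)e^{-2\pi\mathrm ijt}dt$. Uniformly over $j$ and $\mu'\in\mathcal M$,
$$|c_j((X-X^n)*\mu')|\le C\|X-X^n\|_{L^1[-\delta,1]}=O_*(n^{-1/2}).$$
Together with Lemma 5, this gives $U_{n,\varepsilon}(\check\mu_{n,\varepsilon})\le U_{n,\varepsilon}(\mu)=O_P(K/n^2)$. Let $\nu=\check\mu_{n,\varepsilon}-\mu$. By the triangle inequality in $\ell^4$,
$$\sum_{0<|j|\le K}|c_j(X*\nu)|^4=O_P(K/n^2).$$

We work in setting (a). For $t\in J^{-\gamma}$, the function $\phi_k'(t-\cdot)$ is supported in $[0,1]$. Parseval's identity gives
$$D_k\le\sum_j|2\pi j|\,|\hat\phi(2\pi j-k)|\,|c_j(X*\nu)|\le C\langle k\rangle\sum_{j\ne0}e^{-|2\pi j-k|^{1/2}}|c_j(X*\nu)| .$$
For $j\neq0$, $|c_j(X*\nu)|$ is bounded by a constant times the oscillation of $X$, which is $O_*(\vartheta_0)$. When $|k|\le K$, the terms with $|j|>K$ therefore contribute $O_*(\vartheta_0e^{-\sqrt K})$ to the last sum. By (5.1) this is $O_*(n^{-1/2})$. Jensen's inequality now yields
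$$\sum_{|k|\le K}(D_k/\langle k\rangle)^4=O_P(K/n^2).$$
Also $\sum_{|k|\le K}\rho_k^4=O_P(K)$. By the Cauchy–Schwarz inequality and (5.1),

$$\sum_{|k|\le K}\langle k\rangle^{-2}\rho_k^2\vartheta_k^{-2}D_k^2=O_P\Big(\frac K{n\vartheta_K^2}\Big)=O_P(K^{-2s-2}).\tag{5.7}$$

This step is the reason for the fourth powers in the contrast: only an average of the $\rho_k$ enters, and not their maximum.

*Case (M1).* Let $g$ be the density of $\nu$, and let $s'=\min(s/2,1/4)$. Extension by zero is bounded on $W^{s',2}(S)$, and $\|g\|_{W^{s,2}(S)}\le C$. By interpolation,
$$\sum_{|k|>K}a_k^2\le CK^{-2s'}\|g\|_{L^2}^{2(1-s'/s)}.$$
Lemma 4 with $w\equiv1$ and (5.7) give
$$\|g\|_{L^2}^2\le O_P(K^{-2s})+O_P(1)\,(K^{-2s})^{s'/s}\big(\|g\|_{L^2}^2\big)^{1-s'/s}.$$
Hence $\|g\|_{L^2}=O_P(K^{-s})$.

*Case (M2).* Use the weight $w_k=\langle k\rangle^{-1}\langle(|k|-K)_+\rangle^{-1}$. Since $a_k\le2$, the last sum in (5.4) is at most $CK^{-2}$. With (5.7), we obtain
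$$\sum_{|k|\le K}\langle k\rangle^{-2}a_k^2=O_P(K^{-2}).$$
The loss is the supremum of $\int f\,d\nu$ over 1-Lipschitz functions $f$. Since $\nu$ has mass zero, these may be taken with support in a fixed bounded interval. Define $f_K$ by $\hat f_K(\omega)=\hat f(\omega)\chi(4\omega/K)$. Then $\sup|f-f_K|\le C/K$, and by Plancherel's identity
$$\Big|\int f_K\,d\nu\Big|\le C\|f\|_{W^{1,2}(\mathbb R)}\Big(\sum_{|k|\le K}\langle k\rangle^{-2}a_k^2\Big)^{1/2}.$$
The loss is therefore $O_P(K^{-1})$. ∎

**Proof of Theorem 2.** *Hypotheses.* Let $\mu_0$ be the centre of the ball under (M1), and the uniform law on $S$ under (M2). Fix a smooth function $\theta\ne0$ supported in $(0,|S|)$. For $e\in\{0,1\}^K$, let $\mu_e=\mu_0+\nu_e$, where $\nu_e$ has density
$$\varrho K^{-s}\sum_{j=0}^{K-1}e_j\,\theta''\big(K(u-\delta_0)-j|S|\big).$$
For small $\varrho>0$, all $\mu_e$ lie in $\mathcal M$. By the Varshamov–Gilbert lemma [16, Lemma 2.9], there are at least $2^{K/8}$ vectors $e$ at mutual Hamming distance at least $K/8$. The corresponding measures are at mutual distance at least $c\varrho\,r_{n,\varepsilon}$ in the loss $\ell$.

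Extend $Z$ and $X^0$ by linear pieces to continuous functions with a fixed compact support. By Lemma 1,
$$E|\hat Z(\omega)|^2\le C\langle\omega\rangle^{-2},\qquad|\widehat{X^0}(\omega)|\le C\vartheta_0\langle\omega\rangle^{-2}.$$
Also $\|\nu_e\|_{-q}\le C\varrho K^{-s-q}$ for $q=1,2$. Plancherel's identity and (5.1) give

$$nE_{\mu_e}\|X*\nu_e\|_{L^2[0,1]}^2\le Cn\big(\varepsilon^2\|\nu_e\|_{-1}^2+\iota\|\nu_e\|_{-2}^2\big)\le C\varrho^2K.\tag{5.8}$$

*Localization.* Choose $\alpha<1/2$ with $(1-2\alpha)(2s+3)\le1/2$. Under $\mu_e$, let $\tau$ be the first time $t$ at which the $\alpha$-Hölder seminorm of $Z$ on $[-\delta,t]$ reaches $K^{1/8}$. By Lemma 1, $P(\tau<1)\le C_AK^{-A}$ for every $A$.

Put $X^\tau=X^0+\varepsilon Z_{\cdot\wedge\tau}$. Let $\tilde X=X$ on $[-\delta,0]$, and on $[0,1]$ let
$$d\tilde X_t=b\big(X^\tau_t,(X^\tau*\mu_e)(t)\big)\,dt+\varepsilon\sigma\big(X_t^\tau,(X^\tau*\mu_e)(t)\big)\,dW_t .$$
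The three processes $X$, $X^\tau$, $\tilde X$ coincide on $\{\tau\ge1\}$, and their uniform distances are $O_*(\varepsilon)$. Since $n\varepsilon^2\le K^{2s+3}$,

$$nE\big[\sup|X^\tau-X|^2+\sup|\tilde X-X|^2\big]\le C.\tag{5.9}$$

Condition on $\mathcal F_{t_i}$, where $0\le i<n$. Subtract from $\tilde X_{t_{i+1}}-\tilde X_{t_i}$ its drift frozen at $t_i$, multiply by $\sqrt n/\varepsilon$, and rescale time. Since $n\varepsilon^2\ge1$, the result satisfies the conditions of Lemma 6 with $\lambda=C(K^{1/8}\varepsilon n^{-\alpha}+n^{-1})$. Moreover,
$$n\lambda^2\le C\big\{K^{1/4}(n\varepsilon^2)^{1-2\alpha}+1\big\}\le CK^{3/4}.$$
In particular $\lambda\to0$.

*Divergence bound.* Let $\tilde P_e$ be the law of the sample of $\tilde X$. Define a reference law $Q$ as follows. Up to time $0$ it is the true law of the sample, which does not depend on $e$. Afterwards the increments are conditionally Gaussian with mean $b/n$ and covariance $\varepsilon^2\Xi/n$, both evaluated at $(X_{t_i},(X^n*\mu_0)(t_i))$.

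Apply the chain rule for $\mathrm{KL}$. By convexity, conditioning on $\mathcal F_{t_i}$ instead of the past observations can only increase each term. Lemma 6 then gives
$$\mathrm{KL}(\tilde P_e\|Q)\le C\sum_{i=0}^{n-1}\Big\{\lambda^2+E|X^\tau_{t_i}-\tilde X_{t_i}|^2+E\big|(X^\tau*\mu_e-\tilde X^n*\mu_0)(t_i)\big|^2\Big\}.$$
By (5.8), (5.9) and $E|X_t-X_u|^2\le C|t-u|$, this is at most $C(K^{3/4}+\varrho^2K)$, with $C$ independent of $\varrho$.

By Fano's inequality, the average probability of identifying one of $N$ hypotheses is at most $\{\max_e\mathrm{KL}(\tilde P_e\|Q)+\log2\}/\log N$. Here this bound is $C\varrho^2+o(1)$. It also holds for the sample of $X$, because $P(\tau<1)\to0$. An estimator whose loss is less than half the separation identifies $e$. Since $\varrho$ is arbitrarily small, the theorem follows. ∎

**Proof of Theorem 3.** *Step 1.* Fix any finite measure $\mu$ on $S$. We show that almost surely there is a real function $g\ne0$ supported in $S$ with

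$$X*g=0\ \text{ on }[0,1],\qquad\int g=0,\qquad|\hat g(\omega)|\le C\langle\omega\rangle e^{-|\omega|^{3/4}}.\tag{5.10}$$

Choose $\gamma'>0$ and disjoint nondegenerate compact intervals $S_1,S_2\subset S^{-\gamma'}$ with $|S_1|>d(1+2\gamma')$. Use setting (b) with $I=[-1-\gamma',\gamma']$ and $J=-S_1$. We have $D_k\le C\langle k\rangle\|X^\top*\nu\|_{L^2(J)}$, and $\sum_k\langle k\rangle^{-2}\rho_k^2<\infty$ almost surely. Lemma 4 with $w_k=\langle k\rangle^{-2}$ and $K'=\infty$ gives an almost surely finite $\Gamma'$ such that
$$\|\nu\|_{-2}\le\Gamma'\|X^\top*\nu\|_{L^2(J)},\qquad\nu\in L^2(I;\mathbb R^d).$$

Take a smooth $g_2\ne0$ supported in $S_2$. Since $X*g_2$ is smooth, the linear functional
$$X^\top*\nu\longmapsto\int(X*g_2)(t)^\top\nu(-t)\,dt$$
is well defined and bounded on a subspace of $L^2(J)$. By the Riesz theorem it equals $\int g_1(u)(X^\top*\nu)(-u)\,du$ for some $g_1\in L^2(S_1)$. This means that $X*g_1=X*g_2$ on $[-\gamma',1+\gamma']$. Taking $\gamma\le\gamma'$, the function $g=(g_2-g_1)*\phi'$ satisfies (5.10).

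*Step 2.* Let $g_0$ be a smooth interior point of the ball under (M1), and the uniform density under (M2). Give $\mu$ the random density $g_0+G$, where
$$G(u)=\sum_{j\ge1}e^{-\sqrt j}\Big(\xi_j\cos\frac{2\pi ju}{|S|}+\xi_j'\sin\frac{2\pi ju}{|S|}\Big)$$
and the $\xi_j,\xi_j'$ are independent standard normal variables. This prior gives positive mass to $\mathcal M$. Let $\mathbb H$ be the Cameron–Martin space of $G$, and let $\mathbf P$ be the joint law of the parameter and the noise. Put
$$\Sigma(X)=\inf\{\|g\|_{\mathbb H}:\ \|g\|_{-2}=1,\ X*g=0\text{ on }[0,1]\}.$$
This is lower semicontinuous in the path, because $\mathbb H$ embeds compactly in $L^2(S)$. By (5.10) it is finite $\mathbf P$-almost surely.

*Step 3.* To obtain a likelihood, we perturb the model into a conditionally Gaussian one, in the spirit of Liptser and Shiryaev [10]. Let $B$ be an independent $d$-dimensional Wiener process on $[0,1]$ with $B_0$ standard normal. For $\eta\in(0,1]$, let $X^\eta$ solve (1.1) with $H$ replaced by $H^\eta=X^\eta*\mu+\eta B$. By the BDG and Gronwall inequalities, applied conditionally on $G$, the family $\eta^{-1}\sup|X^\eta-X|$ is tight.

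The path $X^\eta$ is an adapted functional of $(W,H^\eta)$ that does not involve $\mu$. For a $C^1$ density $f$, the function $X^\eta*f$ is $C^1$. By Girsanov's theorem, the likelihood of $(W,H^\eta)$ with respect to the law of $(W,\eta B)$ is
$$\exp\Big\{\mathcal L(f)-\frac{\|X^\eta*f\|_B^2}{2\eta^2}\Big\},\qquad\|h\|_B^2=|h(0)|^2+\int_0^1|h'|^2 .$$
By the stochastic Fubini theorem, $\mathcal L$ is a continuous linear functional of $f\in C^1(S)$.

Fix the data and a direction $g\in\mathbb H$ with $\|g\|_{-2}=1$. Conditionally on any line parallel to $g$, the posterior is Gaussian with precision $\|g\|_{\mathbb H}^2+\eta^{-2}\|X^\eta*g\|_B^2$. Every $\|\cdot\|_{-2}$-ball of radius $c$ therefore has posterior mass at most $c\,\Sigma_\eta$, where $\Sigma_\eta^2$ is the infimum of these precisions over $g$.

If $X*g=0$ on $[0,1]$, then $\|X^\eta*g\|_B\le C\|g\|_{\mathbb H}\sup|X^\eta-X|$. Hence
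$$\Sigma_\eta\le C\,\Sigma(X)\big(1+\eta^{-1}\sup|X^\eta-X|\big),$$
and the family $(\Sigma_\eta)$ is tight. Consequently, for every Borel map $\bar\mu$,
$$\mathbf P\big(\|\bar\mu(X^\eta)-\mu\|_{-2}<c\big)\le\varpi(c):=\sup_\eta\mathbf E\min(1,c\,\Sigma_\eta),$$
and $\varpi(c)\to0$ as $c\to0$.

For continuous $\bar\mu$, let $\eta\to0$ to obtain the same bound with $X$ in place of $X^\eta$. A Borel map from the path space into a separable Hilbert space is an almost sure limit of continuous maps. By Fatou's lemma, the bound therefore holds for every estimator $\bar\mu(X)$. Both losses dominate a multiple of $\|\cdot\|_{-2}$. It remains to choose $c$ so that $\varpi(c)$ is less than half the prior mass of $\mathcal M$. ∎
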